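# Short-Range Hopfield Neural Networks in the Plane with the Retrieval Dynamics of Random Networks and a Nearly Exponential Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap recursion of sparsely connected Hopfield networks is derived for random wiring, whose connections span the whole system. It is proved here that long connections are unnecessary. Fix a bounded rescaled in-degree distribution, a positive temperature, and any load at which the recursion predicts retrieval. For every large average degree $\bar k$, we construct arbitrarily large asymmetric Hebbian networks on the square lattice in which all connections have length $O(\sqrt{\bar k})$, the smallest possible order. Under synchronous updating from a random cue, the overlap of a network of $N$ neurons follows the recursion, to any prescribed mean accuracy, for $\exp[N/(\bar k\ln^C N)]$ steps. At fixed $\bar k$ the exponent is optimal up to the logarithmic factor. The main step shows that thermal noise makes a suitable chain of Hebbian layers reliable on all inputs with the right overlaps at once, so that feedback can be treated rigorously.

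*Keywords:* neural networks; complex networks; degree distribution; wiring length; probability theory

---

The Hopfield network [1] is the standard solvable model of associative memory, and its statics and dynamics have been studied extensively for full connectivity [2,3]. The dynamics becomes simple under strong asymmetric dilution. Derrida, Gardner and Zippelius [4] found a closed recursion for the overlap and a capacity of $2/\pi$ patterns per connection. Zhang and Chen [5] extended the recursion to arbitrary degree distributions. They neglected loops, and asked what happens in realistic topologies, where loops and degrees act together.

The most basic realistic constraint is space. If $N$ neurons lie on a sheet, random wiring uses connections of length of order $\sqrt N$, while short connections create loops and allow domains to form [6]. A nearest-neighbour planar model with structured patterns was found to lose retrieval at three patterns [7]. Simulations rank random wiring above lattices and small worlds [8], and a signal-to-noise analysis attributes this to loops [9]. Architectures that save wire have therefore usually kept some long connections [10,11]. The rigorous retrieval theorems of Refs. [12,13] need a spectral gap, which short-range planar graphs lack. On the other hand, specially designed local systems can protect information against noise [14–18]. Their rules are built for that purpose, and they do not face the frozen crosstalk of a Hebbian memory loaded close to capacity.

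The aim of this paper is to show that, up to a constant factor in wire length, a network can be as local as a lattice and still retrieve like a random graph. At positive temperature this holds for every bounded degree distribution, throughout the retrieval phase, and for nearly exponentially long times. Only the wiring is designed, and it does not depend on the patterns.

Take $N$ neurons $s_i=\pm1$ on distinct sites of $\mathbb Z^2$. Connections may cross. Let $\bar k$ be an integer and store $q=\lfloor\alpha\bar k\rfloor$ patterns, so that the vectors $\xi_i=(\xi_i^1,\dots,\xi_i^q)$ are independent and uniform on $\{\pm1\}^q$. With adjacency matrix $C_{ij}\in\{0,1\}$, all neurons are updated simultaneously and independently by

$$
h_i(t)=\frac1{\bar k}\sum_j C_{ij}\,(\xi_i\cdot\xi_j)\,s_j(t),\qquad 
\mathrm{Prob}[s_i(t+1)=\pm1]=\frac{1\pm g(h_i(t))}{2}. \tag{1}
$$

Here $g(h)=\tanh(h/T)$. At $T=0$ we take $g=\mathrm{sgn}$ with $g(0)=0$. The randomness of the updates is called thermal noise, and the patterns and wiring are called the disorder.

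The in-degrees are $k_i=\lceil\kappa_i\bar k\rceil$, where the $\kappa_i\ge0$ are independent with law $p$. If $p$ has mean one, $\bar k$ is the average degree up to rounding. A *cue of overlap* $m_0$ is the state $s(0)$ obtained by flipping each bit of $\xi^1$ independently with probability $(1-m_0)/2$. The overlap is $m(t)=N^{-1}\sum_i\xi_i^1s_i(t)$. In this normalization the recursion of Refs. [4,5] is

$$
m_{t+1}=f(m_t),\qquad f(m)=\mathbb E\,g\big(\kappa m+\sqrt{\alpha\kappa}\,Z\big), \tag{2}
$$

with $\kappa\sim p$ and $Z$ standard Gaussian. Its retrieval phase is $f'(0)>1$.

**Theorem.** *Let $p$ have bounded support, let $\alpha>0$ and $f'(0)>1$, and assume that $T>0$ or $p(\{0\})>0$. For every $\varepsilon\in(0,1)$ there is a constant $C=C(p,\alpha,T,\varepsilon)$ with the following property. For all $\bar k\ge C$ and $N_0\ge\bar k^2$ there is a random wiring, independent of the patterns, on $N\in[N_0,CN_0]$ sites of a rectangle of area at most $CN$, such that:*

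1. *the in-degrees have the law above, and no connection is reciprocated;*
2. *every connection has length at most $C\sqrt{\bar k}$;*
3. *for a cue of any overlap $m_0\in[\varepsilon,1]$,*

$$
\mathbb E\,|m(t)-m_t|\le\varepsilon\qquad\text{for all }\ 0\le t\le\exp\Big(\frac{N}{\bar k\,\ln^C N}\Big). \tag{3}
$$

The expectation is over the disorder, the cue and the thermal noise. By symmetry, the same network retrieves each of the other patterns. The degree may stay fixed as $N\to\infty$, and the memory is then permanent in the thermodynamic limit. Isolated local clusters cannot achieve this at $T>0$, since their lifetime does not grow with $N$. Bounded support of $p$ is forced by property 2.

The proof first builds a reliable module of $O(\bar k)$ neurons. Modules are then combined into very reliable gates, and the gates are joined by delay lines that form an expander in space-time. The one-step calculation follows Refs. [4,5] and the theory of layered networks [19]. The hierarchy of gates follows von Neumann [14] and Tsirelson [15]. Error reduction by expanders appears in Ref. [20], and converting a cyclic symmetry into delays is familiar from convolutional codes [21]. The main new ingredient is Lemma 3.

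We begin with two properties of the scalar maps. The function $f$ is odd and has bounded first and second derivatives, because $\kappa$ is bounded. Also $f'(m)=2\mathbb E[\kappa\,\phi_\kappa(\kappa m);\kappa>0]$, where $\phi_\kappa$ is the density of $\sqrt{\alpha\kappa}Z$ plus an independent logistic variable, absent at $T=0$. This density is even and strictly decreasing on $(0,\infty)$, so $f$ is increasing and strictly concave there. Hence $f$ has a unique positive fixed point $m^*<1$. It satisfies $f'(m^*)<1$, and $m_t\to m^*$ uniformly for $m_0\in[\varepsilon,1]$.

For standard Gaussians $Z,Z'$ with correlation $Q$, put

$$
R(x,y,Q)=\mathbb E\,g(\kappa x+\sqrt{\alpha\kappa}Z)\,g(\kappa y+\sqrt{\alpha\kappa}Z'),\qquad R(Q)=R(m^*,m^*,Q).
$$

The Hermite expansion gives $R(Q)=\sum_{n\ge0}c_nQ^n$ with $c_n\ge0$. The assumption that $T>0$ or $p(\{0\})>0$ gives $\sum c_n=R(1)<1$. Thus $R$ maps the closed unit disc into a smaller disc, and is a strict contraction of the hyperbolic metric. Its iterates converge uniformly on $[-1,1]$ to a fixed point $Q^*\in(-1,1)$.

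Next we control the overlaps with all patterns together. Let $v$ be uniform on $\{\pm1\}^q$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm in $v$. Set $M^*=m^*e_1$ and

$$
F(M)=\mathbb E[v\,f(v\cdot M)],\qquad M\in\mathbb R^q .
$$

**Lemma 1.** *The map $F$ is $f'(0)$-Lipschitz, and $F(me_1)=f(m)e_1$. There are $\rho\in(0,\varepsilon/5]$ and $\theta<1$, independent of $q$, such that $|F(M)-M^*|\le\theta|M-M^*|$ whenever $|M-M^*|\le2\rho$.*

*Proof.* Bessel's inequality gives $|\mathbb E[v\,\psi(v)]|\le\|\psi\|_2$ for any $\psi$. Together with $\|v\cdot u\|_2=|u|$, this gives the Lipschitz bound. The identity holds because $f$ is odd. Since $f'$ is even and $\mathbb E(v\cdot u)^4\le3|u|^4$, Taylor's formula gives

$$
|F(M^*+u)-M^*|\le\|f(m^*v^1+v\cdot u)-f(m^*v^1)\|_2\le f'(m^*)|u|+\|f''\|_\infty|u|^2 .
$$

Take $\rho$ small. ∎

The network is made of *cells* of two sizes. A *narrow* cell has $n_0=A\bar k$ neurons and a *wide* cell has $n_1=Bn_0$. The integers $A,B$ will be large constants. Until they are fixed, $o(1)$ refers to $\min(\bar k,A,B)\to\infty$ with the other constants held fixed, and estimates are asserted when this minimum is large enough. Note that $q=o(n_0)$ and $n_0=o(n_1)$.

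A *pool* is a union of cells. A neuron *reads* a pool if its $k_i$ inputs are a uniform sample from the pool without replacement, drawn independently for different neurons. For states $s,\tilde s$ of a pool of $n$ neurons, put

$$
M(s)=\frac1n\sum_j\xi_js_j,\qquad Q(s,\tilde s)=\frac1n\sum_js_j\tilde s_j .
$$

The pool is *regular* if $n^{-1}\sum_j\xi_j\xi_j^{\mathsf T}$ has operator norm at most $4$. In that case $|M(s)|\le2$ for every $s$, by the Cauchy–Schwarz inequality. A union of regular cells is regular. A cell is regular with probability $1-o(1)$, by the standard norm bound for matrices of independent signs [22].

We also use the following bound. If the pairs $(\xi_i,y_i)$ are independent and identically distributed with $|y_i|\le1$, then

$$
\mathrm{Prob}\Big[\Big|\frac1n\sum_{i\le n}\xi_iy_i-\mathbb E\,\xi_1y_1\Big|>\delta\Big]\le2\cdot5^q\,e^{-c\delta^2n} \tag{4}
$$

with an absolute $c>0$. Indeed, $(u\cdot\xi_i)y_i$ is uniformly sub-Gaussian for unit $u$, and the unit sphere has a $\frac12$-net of at most $5^q$ points.

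**Lemma 2.** *Fix a regular pool and two states $s,\tilde s$. Put $Q=Q(s,\tilde s)$ and $\Delta=|M(s)-M^*|+|M(\tilde s)-M^*|$. Let a new neuron with pattern vector $v$ read the pool, and let $h,\tilde h$ be its fields in the two states. Uniformly in the pool and the states,*

$$
\big\|\mathbb E[g(h)\,|\,v]-f(v\cdot M(s))\big\|_2=o(1),\qquad
\big\|\mathbb E[g(h)g(\tilde h)\,|\,v]-R(Q)\big\|_2\le f'(0)\Delta+o(1). \tag{5}
$$

*Let a new cell of $n\ge n_0$ neurons read the pool, and let $s',\tilde s'$ be its updates with independent thermal noise. For fixed $\delta>0$, with probability at least $1-e^{-c(\delta)n}$,*

$$
|M(s')-F(M(s))|\le\delta,\qquad |Q(s',\tilde s')-R(Q)|\le f'(0)\Delta+\delta . \tag{6}
$$

*Proof.* Put $a_j=v\cdot\xi_j/\sqrt q$. Then $h=(\sqrt q/\bar k)\sum a_js_j$, summed over the sample. The pool average of $a_js_j$ is $v\cdot M(s)/\sqrt q$, and $\|v\cdot M(s)\|_2\le2$.

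The pool average of $a_j^2s_j\tilde s_j$ is $v^{\mathsf T}Gv/q$, where $G$ is the pool average of $s_j\tilde s_j\xi_j\xi_j^{\mathsf T}$. Regularity gives $\|G\|\le4$, and $\mathrm{tr}\,G=qQ$. So this average has mean $Q$ and variance at most $32/q$. In the same way, the pool average of $a_j^2$ tends to $1$ in probability. The pool average of $a_j^4$ has mean at most $3$.

We use the central limit theorem for sampling without replacement [23]. It applies when the sample size diverges, the sampled fraction tends to zero, and the population has bounded fourth moment and variance bounded away from zero. Fix $\kappa>0$ and exclude a set of $v$ of arbitrarily small probability. Apply the theorem to linear combinations of $h$ and $\tilde h$, using Chebyshev's inequality for degenerate combinations. Along any sequence of pools and states, the conditional law of $(h,\tilde h)$ approaches that of

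$$
\big(\kappa\,v\cdot M(s)+\sqrt{\alpha\kappa}Z,\ \ \kappa\,v\cdot M(\tilde s)+\sqrt{\alpha\kappa}Z'\big).
$$

These marginals are continuous, so a jump of $g$ at zero is harmless. For $\kappa=0$ both fields vanish.

Bounded convergence now gives the first part of Eq. (5). It also shows that $\mathbb E[g(h)g(\tilde h)|v]$ is within $o(1)$ of $R(v\cdot M(s),v\cdot M(\tilde s),Q)$ in $L^2$. Since $g$ is monotone and $|g|\le1$, the function $R(x,y,Q)$ is $f'(0)$-Lipschitz in each of $x$ and $y$. Also $R(m^*v^1,m^*v^1,Q)=R(Q)$. This proves the second part.

The new neurons are independent. Hence Eq. (6) follows from Eq. (5), Bessel's inequality, Eq. (4) and Hoeffding's inequality. ∎

Lemma 2 requires the incoming state to be independent of the disorder of the cell that reads it. Feedback destroys this independence, because the signal has visited the cell before. The following arrangement removes the difficulty.

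A *module* consists of $d$ wide cells followed by one narrow cell. The first cell reads an input pool, and every other cell reads its predecessor. A state $x$ of the input pool is *admissible* if $|M(x)-M^*|\le2\rho$. A *run* from $x$ is the sequence of updates in which the $a$-th cell is updated at step $a$, for $1\le a\le d+1$. The run *succeeds* if $|M-M^*|\le2\rho$ in each wide cell and $|M-M^*|\le\rho$ in the narrow cell.

**Lemma 3.** *Fix an integer $r$. For every sufficiently large fixed $d$, the following holds uniformly over regular input pools of at most $r$ narrow cells. With probability $1-o(1)$ over the disorder of the module,*

$$
\max_{x\ \mathrm{admissible}}\ \mathrm{Prob}_{\mathrm{thermal}}[\text{the run from }x\text{ fails}]=o(1).
$$

*Proof.* Put $\lambda=4(r+2)/\rho$. A large integer $L$ and a small $\delta\in(0,\rho/4)$, both independent of $d$, are chosen below. Call two states of the last wide cell *compatible* if both overlap vectors are within $\delta$ of $M^*$ and their mutual overlap is within $\delta$ of $Q^*$.

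Run the wide cells from admissible states $x$ and $y$, possibly equal, with independent thermal noise. Suppose that Eq. (6) holds with accuracy $\delta'$ for both runs at each step. By Lemma 1, after $a$ steps both overlap vectors are within $2\rho\theta^a+\delta'/(1-\theta)$ of $M^*$. Choose $d_0$ such that the $d_0$-th iterate of $R$ maps $[-1,1]$ to within $\delta/2$ of $Q^*$. During the last $d_0$ steps, the mutual overlap follows the uniformly continuous map $R$ with arbitrarily small error if $d$ is large and $\delta'$ is small. For such $d$ and $\delta'$, both runs stay within $2\rho$ of $M^*$ and end in compatible states.

By Lemma 2, the probability that all wide cells are regular and this conclusion fails is at most $e^{-cn_1}$. There are at most $4^{rn_0}=e^{o(n_1)}$ pairs $(x,y)$. By Markov's inequality, with probability $1-o(1)$ the wide cells are regular and the conclusion has thermal probability at least $1-e^{-cn_1/2}$ for every pair. Fix such a disorder in the wide cells, and let $\pi_x$ be the law of the last wide state in a run from $x$.

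The same union bound is too weak for the narrow cell, so we use replicas. Let $\beta_x$ be the thermal probability that the narrow cell violates $|M-M^*|\le\rho$ in a run from $x$. It is a function of the narrow cell's disorder. Fix one admissible $x_0$ and draw reference states $\tilde s^1,\dots,\tilde s^L$ independently from $\pi_{x_0}$. For a neuron $i$ of the narrow cell, put

$$
\Psi_i=\frac1L\sum_{a=1}^L g\big(h_i(\tilde s^a)\big).
$$

By Eqs. (4), (5) and Lemma 1, the event

$$
\mathcal G=\Big\{\Big|\frac1{n_0}\sum_i\xi_i\Psi_i-M^*\Big|\le\frac\rho2\Big\}
$$

has probability $1-o(1)$. It does not depend on $x$.

Now make $L$ runs from $x$ with independent thermal noise. Let $s^a$ be their last wide states and $\sigma^a$ their narrow states. Then $\mathbb E[1_{\mathcal G}\beta_x^L]$ is the probability that $\mathcal G$ holds and all the $\sigma^a$ violate the bound. Except with probability $4L^2e^{-cn_1/2}$, the $2L$ states $s^a,\tilde s^a$ are pairwise compatible. Condition on such states, which are independent of the narrow cell's disorder.

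Put $Y_i^a=\sigma_i^a-\Psi_i$. On $\mathcal G$, a violation in run $a$ gives a unit vector $u^a$ in the $\frac12$-net with $\sum_i(u^a\cdot\xi_i)Y_i^a\ge\rho n_0/4$. If all runs violate the bound, then for one of at most $5^{qL}$ choices of $(u^a)$,

$$
\sum_iX_i\ge\frac{\rho n_0}4,\qquad X_i=\frac1L\sum_{a=1}^L(u^a\cdot\xi_i)\,Y_i^a . \tag{7}
$$

For each fixed choice, the $X_i$ are independent and identically distributed.

For $a\ne a'$, expand $\mathbb E[Y_i^aY_i^{a'}|\xi_i]$. By Eq. (5) and compatibility, each product involving two different runs has conditional mean $Q^*$, up to an $L^2$ error $O(\delta)+o(1)$. Here we use that $R$ is Lipschitz near $Q^*$. The terms $Q^*$ cancel, and the diagonal of $\Psi_i^2$ contributes $O(1/L)$. Since $\|(u^a\cdot v)(u^{a'}\cdot v)\|_2\le\sqrt3$ and $|Y_i^a|\le2$, we obtain

$$
\mathbb EX_i^2\le C_0(\delta+1/L)+o(1),
$$

where $C_0$ depends only on $p,\alpha,T$.

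Moreover $|X_i|\le2L^{-1}\sum_a|u^a\cdot\xi_i|$, so convexity gives $\mathbb Ee^{2\lambda|X_i|}\le2e^{8\lambda^2}$. Therefore

$$
\mathbb Ee^{\lambda X_i}\le1+\lambda\,\mathbb E|X_i|e^{\lambda|X_i|}\le1+\sqrt2\,\lambda e^{4\lambda^2}(\mathbb EX_i^2)^{1/2}.
$$

Choose $L$ and $\delta$ so that this is at most $2$. The event (7) then has probability at most $2^{n_0}e^{-(r+2)n_0}$. Summing over the net and over $x$,

$$
\mathbb E\Big[1_{\mathcal G}\max_x\beta_x^L\Big]\le2^{rn_0}\Big(4L^2e^{-cn_1/2}+5^{qL}\,2^{n_0}e^{-(r+2)n_0}\Big)=o(1).
$$

Since $L$ is fixed, $\max_x\beta_x\to0$ in probability. ∎

We now assemble modules into gates. Put $\zeta=\rho/3$. The number $r$ comes from the following consequence of Selberg's theorem [24]: as $b$ ranges over the primes, the Cayley graphs of $SL_2(\mathbb F_b)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have a uniform spectral gap. Add the identity to the generators, and let $\Sigma$ be the multiset of all words of a fixed large length. Let $r=|\Sigma|$.

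The group acts transitively on $\Omega=\mathbb F_b^2\setminus\{0\}$, so mean-zero functions on $\Omega$ lift to mean-zero functions on the group. We can therefore arrange that $\zeta r\ge2$ and that, for every prime $b$,

$$
\Big\|\frac1r\sum_{\gamma\in\Sigma}\psi\circ\gamma^{-1}\Big\|_{\ell^2(\Omega)}\le\frac\zeta4\,\|\psi\|_{\ell^2(\Omega)}\qquad\text{whenever }\sum_\Omega\psi=0 . \tag{8}
$$

Fix $d$ as in Lemma 3, and so large that $|m_t-m^*|\le\rho/2$ for all $t\ge d$ and $m_0\in[\varepsilon,1]$.

A *wire of level 0* is a narrow cell. At a given time it is *correct* if $|M-M^*|\le\rho$, and *wrong* otherwise. There are three gates of level 0, each acting on adjacent wires.

- A *relay* is one module reading one wire.
- A *swap* consists of two modules that read two wires crosswise.
- A *mixer* consists of $r$ modules, each reading the union of the same $r$ wires.

A *use* of a gate is the passage of the signal that enters it at a given time. A use of a relay or swap *works* if each correct input yields a correct output at its destination. A use of a mixer *works* if all its outputs are correct whenever at most $\zeta r$ inputs are wrong. If the input cells are regular, the pool is then admissible, since $|M-M^*|\le\rho+3\zeta=2\rho$. So a use with regular input cells works provided that all its runs from admissible states succeed.

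A *wire of level $l+1$* consists of $r^2$ adjacent wires of level $l$, indexed as an $r\times r$ array with contiguous rows. It is correct if each row contains at most two wrong wires. A gate of level $l+1$ is built from gates of level $l$ in three stages.

1. In the first layer, apply a mixer to each row of each input.
2. Make the columns of each input contiguous, apply a mixer to each column, and restore the order.
3. For each index of the array, bring together the wires with that index from all inputs. Apply the level-$l$ gate of the desired type to them, and restore the order.

Rearrangements use layers of swaps and relays. Any permutation of $P$ wires can be realized in $P$ layers by odd-even transposition sorting. Pad the three constructions at the end with relays, to a common depth of $D$ layers. Each then contains at most $H=r^3D$ gates, and $D$ and $H$ do not depend on $l$. "Works" has the same meaning at every level.

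**Lemma 4.** *A use of level $l+1$ works if at most one of its constituent uses does not work. If all constituents work and all inputs are correct, then every output of every constituent is correct.*

*Proof.* Follow the wires belonging to the correct inputs. As $\zeta r\ge2$, a working first stage makes all of them correct. This gives the second assertion.

A failure in stage 1 spoils at most one row, which stage 2 repairs. A failure in stage 2 before the column mixers spoils at most two wires, which those mixers repair. Any other failure in stage 2 spoils one column or at most two wires. A later failure affects at most two indices.

In every case, at most two indices in each row are affected. At all other indices, stage 3 receives correct wires from the correct inputs and acts properly. Hence every output that is required to be correct has at most two wrong wires in each row. ∎

It remains to close the circuit. Given $N_0$, let $j$ be the least integer with $2^j\ge10\ln N_0$. A relay of level $j$ contains

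$$
n_*=(r^2D)^j(dB+1)A\bar k
$$

neurons. Once $A$ and $B$ are fixed, $n_*\le\bar k(\ln N_0)^{O(1)}$. By Bertrand's postulate, choose a prime $b$ with $N_0\le b^2n_*\le4N_0$. Since $N_0\ge\bar k^2$, we have $N_0^{1/5}\le b\le N_0$ for large $\bar k$.

Take one mixer of level $j$ for each of the $b+1$ lines $y$ through the origin of $\mathbb F_b^2$. Label its inputs and its outputs by $\Sigma$. Fix a nonzero vector $z_y$ on each line and a generator $\omega$ of $\mathbb F_b^\times$. Put $P=r(b+1)$. For each $y$ and $\gamma\in\Sigma$ there are a unique line $y'$ and a unique integer $\ell$ with

$$
\gamma z_y=\omega^{\ell}z_{y'},\qquad P<\ell<P+b . \tag{9}
$$

We join output $\gamma$ of mixer $y$ to input $\gamma$ of mixer $y'$ as follows, using gates of level $j$. The mixers stand side by side in one layer. They are followed by $P$ layers that perform the required permutation of the $P$ wires. Each wire then continues through relays until it has passed $\ell$ gates, counting the mixer. There it turns onto a second sheet and returns along its own track, through $\ell$ relays, to the mixer input.

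Give each module a lattice square of side $\lceil\sqrt{(dB+1)A\bar k}\,\rceil$, and interleave the columns of squares of the two sheets. Every connection joins squares that are at most two columns and $r$ rows apart. The number of neurons lies between $2P^2n_*$ and $4P^2n_*$, and the enclosing rectangle has area $O(N)$. Every directed cycle is longer than $2d$. This proves properties 1 and 2.

*Proof of property 3.* First let $t\le2d$. By Eq. (4), each cell has $M=m_0e_1+o(1)$ at time zero, in probability. No signal returns to a cell within $2d$ steps, so its disorder is independent of the state it reads. Lemmas 1 and 2 and induction on $t$ show that each cell satisfies

$$
|M(t)-m_te_1|\le\rho/2\qquad(0\le t\le2d) \tag{10}
$$

with probability $1-o(1)$, uniformly in $m_0$. This gives Eq. (3) for these times.

For later times we dominate the failures by independent marks. Fix a small $\eta>0$, depending only on $r,H,\varepsilon$, to be specified below. Call a gate of level 0 *defective* if any of the following occurs:

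- one of its input cells is not regular;
- one of its modules has thermal failure probability above $\eta/r$ on some admissible state;
- one of its outputs is wrong at some time in $[d,2d]$.

By Lemma 3 and Eq. (10), this has probability $o(1)$. The event depends only on the random variables of the gate and of the gates that feed it. These events therefore have a dependency graph of degree at most $(r+1)^2$.

The theorem of Liggett, Schonmann and Stacey [25] states that events of sufficiently small probability, with a dependency graph of given maximal degree, are stochastically dominated by independent events of probability $\eta$. We now fix $A$, $B$ and a lower bound on $\bar k$ so that it applies. The defective gates are then contained in a set of independently marked gates of density $\eta$. Call these the *permanent marks*.

Uses of level 0 that enter at times $t\ge d$ involve disjoint sets of thermal variables. None of these variables enters the definition of a defect. Reveal these uses in order of entry time. Given the disorder, the permanent marks and all earlier uses, a use of a nondefective gate contains a failed run from an admissible state with probability at most $\eta$. This is where the maximum over $x$ in Lemma 3 is needed. These failures can thus be covered by independent *temporary marks* of density $\eta$ on the uses, independent of the permanent marks.

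Extend the temporary marks independently to all integer times, and declare all wires correct at times before $d$. Call a use of level 0 *faulty* if it or its gate is marked. Every other use works. For entry times before $d$, this is because all its outputs are correct.

Call a use of level $l+1$ faulty if at least two of its constituents are faulty. By Lemma 4, nonfaulty uses work at every level. The constituents of a use belong to distinct gates and are faulty independently. So the maximal probability $\eta_l$ of a fault at level $l$ satisfies

$$
\eta_0\le2\eta,\qquad \eta_{l+1}\le H^2\eta_l^2,\qquad \eta_l\le(2H^2\eta)^{2^l}. \tag{11}
$$

We require $2H^2\eta\le1/e$, so that $\eta_j\le b^{-10}$.

There are $O(b^2)$ gates of level $j$. By Markov's inequality, except with probability $O(b^{-2})$, the permanent marks give each of their uses conditional fault probability at most $b^{-6}$. Fix such permanent marks. Different uses of level $j$ are now faulty independently.

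Call $2(d+1)D^j$ time steps a *tick*. The connection in Eq. (9) leads from the output of one top-level mixer to the output of the next in exactly $\ell$ ticks. Each residue of time modulo a tick can therefore be treated separately. Give the use of mixer $y$ that ends at tick $n$ the label $\omega^nz_y\in\Omega$. By Eq. (9), the $r$ uses that feed a use with label $z$ have labels $\gamma^{-1}z$, $\gamma\in\Sigma$. In any window of $b-1$ consecutive ticks, each of the $V=b^2-1$ labels occurs exactly once.

Let $W_n$ count the mixer uses with a wrong output in the window ending at $n$. Let $\Phi_n$ count the faulty uses of level $j$ among the mixers of this window and on their incoming paths. All uses feeding this window lie in the windows ending at $n-P-1$ and $n-P-b$.

Suppose that both earlier counts are at most $\zeta V/4$. Let $S$ be the set of labels of the uses they count, so that $|S|/V\le\zeta/2$. Apply Eq. (8) to $1_S-|S|/V$. The number of labels $z$ with $\gamma^{-1}z\in S$ for more than $\zeta r$ elements $\gamma$ is at most $(\zeta/4)^2|S|/(\zeta/2)^2=|S|/4$. A fault directly affects at most two mixer uses. Hence

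$$
W_n\le\tfrac14\,(W_{n-P-1}+W_{n-P-b})+2\Phi_n . \tag{12}
$$

Initially $W_n=0$. By induction, $W_n\le\zeta V/4$ for as long as every $\Phi_n\le\zeta V/16$.

The variable $\Phi_n$ is a sum of $O(b^3)$ independent indicators, with mean $\mu=O(b^{-3})\le1/e$. For integers $a\ge1$ we have $\mathrm{Prob}[\Phi_n\ge a]\le\mu^a/a!\le e^{-a}$. So the induction continues up to time $t_*=e^{\zeta V/32}$, except with probability at most $(t_*+1)e^{-\zeta V/16}$.

While it continues, Eq. (12) shows that a stretch of $O(b\ln b)$ ticks with $\Phi_n=0$ brings $W_n$ to zero. Consider a given wire of level $j$ at a given time. Except with probability $O(b^{-2}\ln b)$, there is no fault in such a stretch preceding its originating mixer use, nor on the path from that use to the wire.

Let $w_l$ be the maximal unconditional probability that a wire of level $l$ is wrong at a time $t\le t_*$. We have shown that $w_j\le1/b$ for large $\bar k$. The second part of Lemma 4 gives $w_l\le rw_{l+1}+H\eta_l$ for $l<j$. Therefore

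$$
rw_0+\eta_0\le2\eta+rH\sum_{l\ge0}r^l(2H^2\eta)^{2^l}+\frac{r^{j+1}}b . \tag{13}
$$

We choose $\eta$ so that the first two terms add up to at most $\varepsilon/8$. The last term is at most $(\ln N_0)^{O(1)}N_0^{-1/5}$, which is below $\varepsilon/8$ for large $\bar k$.

Finally, a cell at time $t\in(2d,t_*]$ belongs to a use of level 0 that entered at time at least $d$. By Eq. (13), with probability at least $1-\varepsilon/4$ this use is not faulty and has correct inputs. The cell then satisfies $|M-M^*|\le2\rho$. Since $|m_t-m^*|\le\rho/2$, averaging over the cells gives

$$
\mathbb E|m(t)-m_t|\le\tfrac52\rho+\tfrac12\varepsilon\le\varepsilon .
$$

Also $\ln t_*=\zeta(b^2-1)/32\ge N/(\bar k\ln^CN)$ for a suitable $C$. This completes the proof of the theorem. ∎

As examples, consider the degree distributions studied in Ref. [5]. Gaussian integration by parts gives $f'(0)=\mathbb E[\sqrt{\kappa/\alpha}\,Z\,g(\sqrt{\alpha\kappa}Z)]$. The theorem therefore applies at all sufficiently low positive temperatures whenever

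$$
\alpha<\alpha_c=\frac2\pi\big(\mathbb E\sqrt\kappa\big)^2 .
$$

For the delta distribution, every neuron has exactly $\bar k$ inputs and $\alpha_c=2/\pi$, the capacity found in Ref. [4]. For the uniform distribution on $[0,2]$, $\alpha_c=16/(9\pi)$. The power law $p(\kappa)=\frac12\kappa^{-3}$ on $\kappa\ge\frac12$ is covered after truncation, and its threshold also tends to $16/(9\pi)$ as the cutoff grows.

At $T=0$ with $p(\{0\})=0$, one may remove the inputs of an arbitrarily small fraction $\delta$ of the neurons. These then act as fair coins under Eq. (1). This replaces $f$ by $(1-\delta)f$, whose orbits from $[\varepsilon,1]$ are uniformly close to those of $f$ because $m^*$ is stable. With this modification, the zero-temperature recursion of Ref. [5] is realized as well.

The length and time scales in the theorem cannot be improved much. A neuron with $k$ inputs on $\mathbb Z^2$ has one at distance at least $(\sqrt k-1)/2$, so property 2 is optimal up to the constant. At $T>0$, any wiring with these degrees has $|h_i|=O(\bar k)$. In each step, all spins are therefore replaced by fair coins with probability at least $e^{-O(\bar kN)}$. After this the mean overlap is zero, by spin-flip symmetry. For fixed $\bar k$, and for $\bar k=O(\ln N)$ as suggested in Ref. [5], the exponent in Eq. (3) is thus optimal up to a power of $\ln N$.

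Asymmetry is necessary for such a lifetime, by a standard argument. Fix $\bar k$ and $T>0$, and take a symmetric wiring of bounded range in a rectangle of area $O(N)$. The chain (1) is reversible, and its stationary law for two consecutive states is proportional to $\exp(\sum_is_i'h_i(s)/T)$. Canonical paths that sweep the rectangle, as in the cut-width bound of Ref. [26], give this law a single-site Poincaré constant $e^{O(\sqrt N)}$. For a normalized nonconstant eigenfunction $\psi$ with eigenvalue $\nu$, each mean single-site variance of $\psi(s)$ is at most $\mathbb E\,\mathrm{Var}(\psi(s)|s')=1-\nu^2$. Hence $1-\nu^2\ge e^{-O(\sqrt N)}$, and the network forgets within $e^{O(\sqrt N)}$ steps.

To conclude, for bounded degree distributions, large average degree and any positive temperature, the whole retrieval phase of the loop-free recursion is realized by recurrent networks in the plane. Their connections have the minimal order of length, and their lifetime is nearly exponential in $N/\bar k$. The wiring is hierarchical, the constants are large, and only the in-degrees are prescribed. The proof uses synchronous updating, a random cue and some noise. Whether the same performance is possible with asynchronous or strictly deterministic updating, or with a spatially homogeneous wiring rule, is not settled here.

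## References

[1] Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proc. Nat. Acad. Sci. USA*, 79, 2554-2558.

[2] Amit, D. J., Gutfreund, H., & Sompolinsky, H. (1985). Storing infinite numbers of patterns in a spin-glass model of neural networks. *Phys. Rev. Lett.*, 55, 1530-1533.

[3] Coolen, A. C. C. (2000). Statistical mechanics of recurrent neural networks II. arXiv:cond-mat/0006011.

[4] Derrida, B., Gardner, E., & Zippelius, A. (1987). An exactly solvable asymmetric neural network model. *Europhys. Lett.*, 4, 167-173.

[5] Zhang, P., & Chen, Y. (2008). Transient dynamics of sparsely connected Hopfield neural networks with arbitrary degree distributions. *Physica A*, 387, 1009.

[6] Noest, A. J. (1989). Domains in neural networks with restricted-range interactions. *Phys. Rev. Lett.*, 63, 1739.

[7] Koyama, S. (2001). Storage capacity of two-dimensional neural networks. arXiv:cond-mat/0105008.

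[8] McGraw, P. N., & Menzinger, M. (2003). Topology and computational performance of attractor neural networks. *Phys. Rev. E*, 68, 047102.

[9] Zhang, P., & Chen, Y. (2007). Topology and dynamics of attractor neural networks: the role of loopiness. arXiv:cond-mat/0703405.

[10] Bohland, J. W., & Minai, A. A. (2001). Efficient associative memory using small-world architecture. *Neurocomputing*, 38-40, 489-496.

[11] Davey, N., Calcraft, L., & Adams, R. (2006). High capacity, small world associative memory models. *Connection Science*, 18, 247-264.

[12] Komlós, J., & Paturi, R. (1993). Effect of connectivity in an associative memory model. *J. Comput. System Sci.*, 47, 350-373.

[13] Löwe, M., & Vermet, F. (2015). Capacity of an associative memory model on random graph architectures. *Bernoulli*, 21, 1884-1910.

[14] von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 43-98.

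[15] Cirel'son (Tsirelson), B. S. (1978). Reliable storage of information in a system of unreliable components with local interactions. *Lect. Notes Math.*, 653, 15-30.

[16] Toom, A. L. (1980). Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, Dekker, 549-575.

[17] Gács, P. (2001). Reliable cellular automata with self-organization. *J. Stat. Phys.*, 103, 45-267.

[18] Balasubramanian, S., Davydova, M., Lin, T.-C., & Thorngren, R. (2026). A thermally and perturbatively stable classical spin model in two dimensions. arXiv:2610.22548.

[19] Domany, E., Kinzel, W., & Meir, R. (1989). Layered neural networks. *J. Phys. A*, 22, 2081-2102.

[20] Pippenger, N. (1985). On networks of noisy gates. *Proc. 26th IEEE Symp. on Foundations of Computer Science*, 30-38.

[21] Tanner, R. M., Sridhara, D., Sridharan, A., Fuja, T. E., & Costello, D. J. (2004). LDPC block and convolutional codes based on circulant matrices. *IEEE Trans. Inf. Theory*, 50, 2966-2984.

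[22] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Chapter 4.

[23] Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 361-374.

[24] Lubotzky, A. (1994). *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, Section 4.4.

[25] Liggett, T. M., Schonmann, R. H., & Stacey, A. M. (1997). Domination by product measures. *Ann. Probab.*, 25, 71-95.

[26] Berger, N., Kenyon, C., Mossel, E., & Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 131, 311-340.
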